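# BOUNDS AND AN ELECTRICAL APPROXIMATION FOR THE TRANSPORTATION PROBLEM WITH INDEPENDENT RANDOM SUPPLIES ON ARBITRARY UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximate formula is given for the average optimum cost of the transportation problem on any undirected network with a depot and $N$ terminals. The net supplies are independent, with zero means and arbitrary variances. The formula is the value of a deterministic resistor design problem, and it is always an upper bound. For normal supplies it exceeds the true average by a factor of at most $C(\log\log N)^{3/2}$, where $C$ is an absolute constant. For other distributions the factor is at most $C\kappa^{-1}(\log\log N)^2$, provided each mean absolute supply is at least $\kappa$ times its standard deviation. No assumption is made on dimension, shape or homogeneity.

It follows that a routing fixed in advance is, on average, within the same factor of daily re-optimization. The formula also determines the expected 1-Wasserstein error of an $N$-point empirical measure within a factor $C(\log\log N)^2$, for every distribution with a finite first moment on a separable metric space. Finally, for normal supplies and link costs proportional to a power $0<p<1$ of the flow, a closed formula is shown to be accurate within a factor that depends only on $p$.

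## INTRODUCTION

A planner often needs the average cost of a transportation linear program (TLP) long before its data are known. Daganzo and Smilowitz (2004) sought formulae for this purpose. They treated homogeneous regions and scalable networks, and found that the cost per item stays bounded in three or more dimensions but not in fewer. They remarked that random walks depend on dimension in a similar way, and they handled unequal variances by comparison with a homogeneous problem.

Real networks have no single dimension, and their terminals differ widely in size. This paper shows that the analogy with random walks is the key to the general case. The average cost is essentially determined by effective resistances or, equivalently, by the commute times of a suitably weighted walk.

Sharp results are known in Euclidean space. Ajtai et al. (1984) showed that the cost per point of planar matching is of order $\sqrt{\log N}$, and Armegioiu et al. (2026) identified the limiting constant on the torus. Electrical flows are central to the modern treatment of that problem; see Caracciolo et al. (2014) and Ambrosio et al. (2019). The lower bounds in this literature rely on the smoothness of the space.

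Less is known for general metrics. Multiscale bounds (Dudley, 1969; Boissard and Le Gouic, 2014; Weed and Bach, 2019) and random trees (Charikar, 2002; Fakcharoenphol et al., 2004) leave logarithmic factors undetermined. Generic chaining (Talagrand, 2021) describes the average abstractly, through the geometry of the whole class of Lipschitz functions. For the electrical formula below, the standard Gaussian argument takes a union bound over pairs of terminals and loses $\sqrt{\log N}$. That loss is as large as the entire difference between two and three dimensions. Worst-case arguments cannot remove it: even on the planar grid, every fixed routing is inefficient by a factor of order $\log N$ for some supplies (Gartland and Ostrovskii, 2026, improving Naor and Schechtman, 2007).

We reduce the loss to a power of $\log\log N$, for every undirected network with independent supplies of the kind described in the abstract. The formula therefore gives the correct powers of both $N$ and $\log N$ in any such growth law. We know of no earlier result of this accuracy for general metrics. The independence assumption cannot be dropped.

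Section 1 defines the problem and the formula. Section 2 proves the bounds. Section 3 treats balanced problems and empirical measures. Section 4 covers economies of scale, and Section 5 discusses the limits of the results.

## 1. BACKGROUND

### 1.1 Definitions

A network is a finite, connected, undirected graph with link lengths $\ell_e>0$ and shortest-path distances $d_{ij}$. Any finite metric space can be represented in this way. Node $0$ is the depot. Terminals $i=1,\dots,N$ have independent net supplies $v_i$ with mean zero and variances $\sigma_i^2>0$. Other nodes have no supply.

Orient the links arbitrarily. A signed flow $J$ is feasible if its net outflow equals the supply at every node other than the depot. The optimum cost is

$$d^*(v)=\min\Big\{\sum_e \ell_e|J_e| : J \text{ feasible}\Big\}.$$

This is the depot version of the TLP, and $d^*$ is a norm of $v$.

Brackets $\langle\cdot\rangle$ denote means. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We take $N\ge16$; smaller problems obey the bounds stated for $N=16$.

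### 1.2 The formula

Give each link a width $\omega_e>0$ and regard it as a resistor of resistance $\ell_e/\omega_e$. Let $R_\omega(i,j)$ be the effective resistance between two nodes. The formula is

$$\Lambda=\inf_{\omega}\Big[\Big(\sum_e\omega_e\ell_e\Big)\Big(\sum_i\sigma_i^2R_\omega(i,0)\Big)\Big]^{1/2}. \tag{1}$$

With the first factor held fixed, this is a convex program of the type studied by Ghosh et al. (2008). For unit lengths, $2(\sum_e\omega_e)R_\omega(i,0)$ is the mean round-trip time between $i$ and the depot for the random walk with weights $\omega$. See Lyons and Peres (2016) for this and the other standard electrical facts used below.

A *fixed routing* assigns to each terminal $i$ a unit flow $\theta^i$ to the depot, and ships $J=\sum_i v_i\theta^i$. The flow on link $e$ then has standard deviation $s_e=(\sum_i\sigma_i^2(\theta^i_e)^2)^{1/2}$.

## 2. BOUNDS FOR ARBITRARY NETWORKS

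**Theorem 1: (Electrical formula).** For every network with independent, zero-mean, normal supplies,

$$\frac{c\,\Lambda}{(\log\log N)^{3/2}}\le\langle d^*\rangle\le\Lambda .$$

If the supplies are independent with mean zero and $\langle|v_i|\rangle\ge\kappa\sigma_i$ for all $i$, then

$$\frac{c\,\kappa\,\Lambda}{(\log\log N)^{2}}\le\langle d^*\rangle\le\Lambda .$$

In both cases some fixed routing has average cost at most $\Lambda$. ■

### 2.1 The upper bound

**Proposition 1: (Fixed routings).** $\Lambda$ is the minimum of $\sum_e\ell_es_e$ over fixed routings. ■

**Proof:** Consider the product $(\sum_e\omega_e\ell_e)(\sum_e\ell_es_e^2/\omega_e)$. Its infimum over widths is $(\sum_e\ell_es_e)^2$, by the Cauchy–Schwarz inequality. Its minimum over routings is the expression in brackets in (1), by Thomson's principle. Minimize over both. ■

Since $\langle|J_e|\rangle\le s_e$, this proves the upper bounds of Theorem 1.

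### 2.2 The lower bound

The lower bound comes from a random price function whose slope has a deterministic bound.

Consider any connected resistor network with nodes $0,1,\dots,N$, and put $T=\sum_i\sigma_i^2R(i,0)$. Replace each link by an interval whose length is its resistance, and call the resulting space $\mathcal G$. In this section a *function* is a Lipschitz function on $\mathcal G$ that vanishes at the depot. Integrals are taken with respect to length unless a measure is shown. Write

$$E(u,u_1)=\int u'u_1',\qquad E(u)=E(u,u),\qquad \|u\|^2=\sum_i\sigma_i^2u(i)^2,\qquad m(\Omega)=\sum_{i\in\Omega}\sigma_i^2 .$$

For open $\Omega$, let $H(\Omega)$ be the space of functions that vanish outside $\Omega$. A function is *harmonic* in $\Omega$ if it is $E$-orthogonal to $H(\Omega)$.

**Proposition 2: (Price function).** For normal supplies there are a deterministic $S\ge0$ on $\mathcal G$ and a function $f$ depending on $v$, such that $|f'|\le S$ almost everywhere and

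$$\Big\langle\sum_i v_if(i)\Big\rangle\ \ge\ \frac{c}{(\log\log N)^{3/2}}\Big(T\int S^2\Big)^{1/2}>0 . \quad ■$$

The function $f$ will be a signed sum of bumps. Sections 2.2.1 and 2.2.2 construct a nested family of bumps that accounts for much of $T$. Section 2.2.3 contains the main step. It shows that, near a typical bump, the slopes of all the larger bumps lie close to a space of dimension $O(\log\log N)$, whatever the dimension of the network. Section 2.2.4 then controls the slope of $f$ by monitoring that space.

The *weight* of a family indexed by $w$ will mean the sum of numbers $t_w$ attached to its members. Put $L=\log_2N+C_0$, where $C_0$ is a sufficiently large absolute constant. The constants $c$ and $C$ in Sections 2.2.1–2.2.4 do not depend on $L$, so terms such as $C/L$ are small.

#### 2.2.1 Decomposition into cells

The first lemma uses truncated heat kernels, as in Arora et al. (2015), to produce disjointly supported functions of low energy. Compare Lee et al. (2014).

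**Lemma 1: (Packing).** There is a finite family of piecewise linear functions $\psi_w\ge0$, with powers of two $t_w$, such that $\|\psi_w\|^2>t_wE(\psi_w)$. The sets $\{\psi_w>0\}$ with equal $t_w$ are disjoint, the $t_w$ take at most $L$ values, and the weight is at least $cT$. ■

**Proof:** Diagonalize $E$ and $\|\cdot\|^2$ together on the functions that are linear on links. This gives $e_1,\dots,e_N$ with $\|e_j\|=1$ and $E(e_j)=1/\tau_j$. The diagonal entries of the inverse grounded Laplacian are the $R(i,0)$, so $\sum_j\tau_j=T$.

The kernel $p_s(i,x)=\sum_je^{-s/\tau_j}e_j(i)e_j(x)$ is, on the terminals, the transition density of a random walk killed at the depot. Thus $p_s\ge0$ and $\sum_i\sigma_i^2p_s(i,x)\le1$ at each terminal $x$.

Fix a power of two $s$, and put

$$q_i=\|p_s(i,\cdot)\|^2=p_{2s}(i,i),\qquad \varphi_i=q_i^{-1/2}\big(p_s(i,\cdot)-q_i/4\big)^+ .$$

Since $((p-q/4)^+)^2\ge p^2-pq/2$ for $p\ge0$, we have $1/2\le\|\varphi_i\|^2\le1$.

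Select each terminal $i$ independently with probability $\sigma_i^2q_i/8$. At a given terminal $x$, the expected number of selected $i$ with $\varphi_i(x)>0$ is at most $\sum_i\sigma_i^2p_s(i,x)/2\le1/2$.

For selected $i$, let $\psi_i=(\varphi_i-\max_{j}\varphi_j)^+$, where $j$ runs over the other selected terminals and an empty maximum is zero. The sets $\{\psi_i>0\}$ are disjoint, and $\sum E(\psi_i)\le2\sum E(\varphi_i)$. By independence,

$$\Big\langle\sum\|\psi_i\|^2\Big\rangle\ge\frac1{32}\sum_je^{-2s/\tau_j},\qquad \Big\langle\sum E(\psi_i)\Big\rangle\le\frac14\sum_j\tau_j^{-1}e^{-2s/\tau_j}.$$

Let $\vartheta$ be a small power of two. Each term $\|\psi_i\|^2-\vartheta sE(\psi_i)$ is at most 1, so the number of positive terms is at least their sum. For some selection, therefore, at least

$$\sum_j\Big(\frac1{32}-\frac{\vartheta s}{4\tau_j}\Big)e^{-2s/\tau_j}$$

terms are positive. Keep the corresponding functions, with $t_w=\vartheta s$.

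Summed over powers of two, $\sum_sse^{-2s/\tau}\ge c\tau$ and $\sum_ss^2\tau^{-1}e^{-2s/\tau}\le C\tau$. Hence the total weight is at least $cT$ if $\vartheta$ is a small enough absolute constant.

Every $t_w$ is less than $T$, and each value occurs at most $N$ times. Deleting the values below a small constant times $T/N$ preserves half the weight and leaves at most $L$ values. ■

Put $\beta=2^{-18}$.

**Lemma 2: (Cells).** There are an absolute constant $n_0$, amplitudes $r_1>r_2>\cdots$ with $r_{k+1}\le L^{-7}r_k$, and a finite family of cells of weight $T_1\ge cT/\log L$, with the following properties. A cell $w$ has a level $k$, numbers $t_w,M_w>0$, and a piecewise linear function $0\le y_w\le1$. Write $\Omega_w=\{y_w>0\}$.

(a) $r_k\le t_w/\sqrt{M_w}<2r_k$, $\ m(\Omega_w)\le M_w$, $\ m(\{y_w=1\})\ge M_w/32$, and $E(y_w)\le2^{10}M_w/t_w$.

(b) The sets $\Omega_w$ of one level are disjoint, and no point lies in more than $L$ of the $\Omega_w$.

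(c) $\|u\|^2\le\frac12\beta t_wE(u)$ on a subspace of $H(\Omega_w)$ of codimension at most $n_0$. ■

**Proof:** We modify the family of Lemma 1 in four steps. Supports only shrink, so those with equal $t_w$ stay disjoint. This gives the second part of (b).

*Step 1 (flattening).* We use the truncation method of Maz'ya (2011). For one function $\psi$ with number $t$, let $z_j=\min(1,(2^{-j}\psi-1)^+)$ and $m_j=m(\{\psi>2^j\})$, for $j\in\mathbb Z$. Then $\sum_j4^jE(z_j)=E(\psi)$ and $\|\psi\|^2\le3\sum_j4^jm_j$. Therefore

$$\sum_j4^j\big(m_j+tE(z_j)\big)\le4\sum_j4^jm_j=16\sum_j4^jm_{j+1}.$$

So some $j$ has $m_{j+1}>0$ and $m_j+tE(z_j)\le16m_{j+1}$. Call this function $z_w$, and put $O_w=\{z_w>0\}$ and $M_w=m(O_w)$. Then $m(\{z_w=1\})\ge M_w/16$ and $E(z_w)\le16M_w/t_w$. The amplitude of $w$ is the power of two $r$ with $r\le t_w/\sqrt{M_w}<2r$.

*Step 2 (separating equal amplitudes).* Keep the heaviest residue class of $\log_2t_w$ modulo 10. Fix an amplitude $r$. For a cell $w$ of this amplitude, let $u$ range over the cells of the same amplitude with $t_u<t_w$, and put

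$$y_w=\big(\min(2z_w-1,\ 1-2\max_uz_u)\big)^+ .$$

These functions are positive on disjoint sets. Hence

$$\sum_wr^2E(y_w)\le4\sum_wr^2E(z_w)\le64\sum_wt_w .$$

Discard the cells with $r^2E(y_w)>256t_w$. This loses at most a quarter of the weight.

Also discard $w$ if $\sum_um(O_u\cap O_w)>M_w/32$. Such a cell has

$$t_w\le 4r^2M_w/t_w\le128\,r^2t_w^{-1}\sum_um(O_u\cap O_w).$$

Sum over $w$, using disjointness for equal $t_w$ and $r^2M_u\le t_u^2$. The weight lost is at most $128\sum_ut_u^2\cdot2/(2^{10}t_u)$, again a quarter. The remaining cells satisfy the inequalities in (a).

*Step 3 (counting eigenvalues).* Let $n_\Omega(t)$ be the number of eigenvalues above $t$ of the form $\|\cdot\|^2$ relative to $E$ on $H(\Omega)$. For disjoint sets, the min-max principle gives $\sum n_\Omega(t)\le\#\{j:\tau_j>t\}$. Summing over the values of $t_w$,

$$\sum_wt_w\,n_{\Omega_w}(\beta t_w/2)\le4T/\beta .$$

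The weight is still at least $cT$. So half of it satisfies (c), for a large enough absolute $n_0$.

*Step 4 (spacing).* Keep the heaviest residue class of $\log_2r$ modulo $\lceil7\log_2L\rceil$. ■

#### 2.2.2 Nesting the cells

The partitions below ignore finitely many points. Their members are connected open sets, called *zones*.

**Lemma 3: (Nested bumps).** There are an absolute constant $\eta>0$, a subfamily of cells of weight at least $T_1/2$, and successively finer partitions $\mathcal P_1=\{\mathcal G\},\mathcal P_2,\dots$, such that each retained cell $w$ of level $k$ has functions $h_w$ and $b_w$ with these properties.

(i) $0\le h_w\le1$ and $E(h_w)\le Ct_w/r_k^2$. The set $\{h_w>0\}$ lies in $\Omega_w$ and in a single zone of $\mathcal P_k$. For every function $u$,

$$E(h_w,h_wu^2)\le\|h_wu\|^2/(\beta t_w). \tag{2}$$

(ii) $0\le b_w\le r_k$, $\ E(b_w)\le Ct_w$, and $\{b_w>0\}\subset\{h_w>\eta\}$. The bump $b_w$ is harmonic in its *ring* $A_w=\{0<b_w<r_k\}$. Its *core* $K_w=\{b_w=r_k\}$ has $m(K_w)\ge cM_w$.

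(iii) Each zone of $\mathcal P_{k+1}$ lies in $A_w$, in $K_w$, or in $\{b_w=0\}$. On such a zone $h_w$ varies by at most $2L^{-4}$, and every bump of level at most $k$ varies by at most $8L^{-4}r_k$. ■

**Proof:** Process the levels in order. Each accepted cell $w$ of level $j$ will supply two piecewise linear *coordinates*, $r_jh_w$ and $r_jg_w$. They belong to $H(\Omega_w)$ and have energy at most $Ct_w$.

After level $j$ is processed, draw independent uniform numbers $a_j\in[1/4,1/2]$ and $a_j'\in[1,2]$. Declare the following values *forbidden*:

- $r_ja_j$ and $r_j(a_j+1/4)$, for the coordinates $r_jg_w$ of level $j$;
- $L^{-4}r_j(a_j'+n)$ with $n=0,1,2,\dots$, for all coordinates of level at most $j$.

Almost surely only finitely many points have a coordinate equal to one of its forbidden values. The components of the complement of all such points, so far, form $\mathcal P_{j+1}$.

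*Acceptance at level $k$.* Let $\delta(x)$ be the least distance between a coordinate at $x$ and one of its forbidden values. Put $\zeta=\min(1,\delta/(2Lr_k))$, with $\zeta=1$ if nothing is yet forbidden. Reject a cell $w$ of level $k$ in either of two cases:

- the existing coordinates have total energy above $L^2t_w$ in $\Omega_w$;
- $m(\Omega_w\cap\{\zeta<1\})>M_w/64$.

All coordinates together have energy at most $CT_1$. By (b), the first rule rejects a total weight of at most $CT_1/L$.

For the second rule, fix a terminal. At most $2L$ coordinates are nonzero there, and a zero coordinate is farther than $2Lr_k$ from all its forbidden values. Given the earlier draws, a nonzero coordinate is within $2Lr_k$ of a value forbidden after level $j$ with probability at most $CL^5r_k/r_j$. Hence $\zeta<1$ at that terminal with probability at most $\sum_{j<k}CL^6r_k/r_j\le C/L$.

By Markov's inequality, the second rule rejects an expected weight of at most $CT_1/L$. So some realization of the draws accepts a weight of at least $T_1/2$.

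*Construction for an accepted cell.* Drop the subscript $w$. We have $\int_\Omega\zeta'^2\le t/(4r_k^2)\le M/t$. Thus $y^\circ=\min(y,\zeta)$ satisfies

$$\|y^\circ\|^2-\beta tE(y^\circ)\ge M/64-1025\beta M\ge M/128 .$$

The left side is additive over the components of $\{y^\circ>0\}$. By (c), at most $n_0$ components contribute positively. So one component, $\Omega^\circ$, contributes at least $M/(128n_0)$. It lies in one zone of $\mathcal P_k$.

Let $h$ maximize $\|h\|^2-\beta tE(h)$ over $h\in H(\Omega^\circ)$ with $0\le h\le1$. Linear interpolation between nodes and boundary points is optimal, so the problem is finite-dimensional and has a piecewise linear solution. It satisfies $\|h\|^2\ge M/(128n_0)$ and $E(h)\le M/(\beta t)$. Comparing $h$ with $h(1-\epsilon u^2)$ as $\epsilon\downarrow0$ gives (2). This proves (i).

Define $\eta$ by $4\eta^2=1/(256n_0)$. Then $m(\{h\ge2\eta\})\ge M/(256n_0)$. Let $g$ have least energy among the functions equal to 1 on $\{h\ge2\eta\}$ and to 0 on $\{h\le\eta\}$. It is piecewise linear, it is harmonic where $0<g<1$, and $E(g)\le E(h)/\eta^2$. Once $a_k$ is drawn, put

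$$b=r_k\min\big(1,4(g-a_k)^+\big).$$

This gives (ii). Property (iii) holds because zones are connected and avoid all forbidden values. ■

#### 2.2.3 The local dimension of the slopes

Define a measure on $\mathcal G$ by

$$d\nu=\sum_w\big(b_w'^2\,dx+t_w\,d\pi_w\big),$$

where $\pi_w$ is normalized length on $A_w$. Its total mass is at most $CT_1$.

For $w$ of level $k$, let $\bar h_w$ be equal, on each zone of $\mathcal P_{k+1}$, to the infimum of $h_w$ over that zone. Put $\nu_w=\int\bar h_w^2\,d\nu$. Since $\bar h_w\ge\eta$ on $A_w$,

$$\eta^2t_w\le\eta^2\nu(A_w)\le\nu_w\le\nu(\Omega_w). \tag{3}$$

By (b), the cells with $\nu(\Omega_w)>L^2t_w$ have weight at most $CT_1/L$. Divide the others into $O(\log L)$ classes, within each of which $\nu_w/t_w$ varies by a factor of at most 2. Let $\mathcal C$ be the heaviest class. Its weight is

$$T_2\ge cT/(\log L)^2. \tag{4}$$

Let $F_k$ be the column vector of the bumps in $\mathcal C$ of level less than $k$. For $w\in\mathcal C$ of level $k$, call $u\in\mathcal C$ an *ancestor* of $w$ if it has a smaller level and $A_u$ contains the zone of $\mathcal P_k$ in which $\{h_w>0\}$ lies. There are at most $L$ ancestors, and their levels are distinct. All other components of $F_k$ are constant on that zone. In particular, $F_k$ is harmonic there.

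Set $\lambda=L^{-4}$ and

$$\Gamma_w=\int\bar h_w^2\,F_k'F_k'^{\,\mathsf T}.$$

Let $D_w$ be the number of eigenvalues of $\Gamma_w$ above $\lambda\nu_w$. Let $P_w$ be the orthogonal projection on the span of the corresponding eigenvectors. Both matrices involve only the components belonging to ancestors of $w$.

**Lemma 4: (Dimension bound).** $\ \sum_{w\in\mathcal C}t_wD_w\le C\,T_2\log L$. ■

Determinants were used to bound the dimension of spaces of harmonic functions by Colding and Minicozzi (1997) and Kleiner (2010), under volume growth assumptions. No such assumption is available here. Instead we show that near each cell a fixed share of the energy of the larger bumps points in a single direction on each small zone. This lowers a determinant by an amount that grows with $D_w$.

**Proof:** For $s>0$ and positive semidefinite $\Gamma$, put

$$\Phi(s,\Gamma)=s\log\det\big(I+\Gamma/(\lambda s)\big),\qquad\Phi(0,0)=0 .$$

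This function is nonnegative, concave and homogeneous of degree one. It is therefore superadditive. For a zone $Q$, let $Z_k(Q)=(\nu(Q),\int_QF_k'F_k'^{\,\mathsf T})$. Zones with $\nu(Q)=0$ have $Z_k(Q)=0$ and can be omitted. Define

$$\Psi_k=\sum_{Q\in\mathcal P_k}\Phi(Z_k(Q)),\qquad\Psi_k^*=\sum_{Q\in\mathcal P_{k+1}}\Phi(Z_k(Q)).$$

In Steps 1–3, $w$ runs over the cells of $\mathcal C$ of level $k$, and $Q$ runs over $\mathcal P_{k+1}$.

*Step 1 (adding a level).* On each $Q$, at most one bump of level $k$ is nonconstant. In that case $Q\subset A_w$ and $\int_Qb_w'^2\le\nu(Q)$. Bordering a positive definite matrix multiplies its determinant by at most the new diagonal entry. With (3), this gives

$$\Psi_{k+1}\le\Psi_k^*+\eta^{-2}\log(1+L^4)\sum_w\nu_w . \tag{5}$$

*Step 2 (refining the partition).* We have $(\nu_w,\Gamma_w)=\sum_Q\bar h_w(Q)^2Z_k(Q)$. The zones contributing to this sum lie in a single zone of $\mathcal P_k$. Moreover $\sum_w\bar h_w^2\le1$. Split each $Z_k(Q)$ into the shares $\bar h_w(Q)^2$ and a remainder. Superadditivity then gives

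$$\Psi_k-\Psi_k^*\ge\sum_w\Delta_w,\qquad \Delta_w=\Phi(\nu_w,\Gamma_w)-\sum_Q\bar h_w(Q)^2\Phi(Z_k(Q))\ge0 . \tag{6}$$

Fix $w$. Put $B=\lambda\nu_wI+\Gamma_w$, $\ p_Q=\bar h_w(Q)^2\nu(Q)/\nu_w$, and

$$X_Q=\frac{\nu_w}{\nu(Q)}\,B^{-1/2}\Big(\lambda\nu(Q)I+\int_QF_k'F_k'^{\,\mathsf T}\Big)B^{-1/2}.$$

Then $\sum p_Q=1$ and $\sum p_QX_Q=I$. The function $x-1-\log x$ is nonnegative and at least $x/2-1$. Therefore

$$\frac{\Delta_w}{\nu_w}=-\sum_Qp_Q\log\det X_Q=\sum_Qp_Q\operatorname{tr}(X_Q-I-\log X_Q)\ge\frac12\sum_Qp_Q\|X_Q\|_{\rm op}-1 . \tag{7}$$

*Step 3 (one direction dominates).* We claim that

$$\Delta_w\ge\nu_w(cD_w-C). \tag{8}$$

Since $\Delta_w\ge0$, we may assume $D_w>n_0$. Write $h=h_w$, $\bar h=\bar h_w$, $t=t_w$.

For a vector $a$, the function $u=a\cdot F_k$ is harmonic where $h>0$. Testing it against $h^2u$ gives

$$\int h^2u'^2=-2\int hh'uu',\qquad\text{and hence}\qquad E(hu)=\int h'^2u^2 . \tag{9}$$

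On the other hand, expanding the square and using (2),

$$E(hu)=\int h^2u'^2+E(h,hu^2)\le\int h^2u'^2+\|hu\|^2/(\beta t).$$

By (c), the last term is at most $E(hu)/2$ for all $a$ in a subspace of codimension at most $n_0$. For these $a$,

$$\int h'^2u^2\le2\int h^2u'^2 . \tag{10}$$

Intersect this subspace with the range of $P_w$. The intersection has dimension $n\ge D_w-n_0\ge1$. Choose a basis $a_1,\dots,a_n$ of it that is orthonormal for $B$, and let $Y=(a_j\cdot F_k)_{j\le n}$.

On the range of $P_w$ we have $B/2\le\Gamma_w\le B$. Thus $n/2\le\int\bar h^2|Y'|^2\le n$. Also, the linear map taking $F_k$ to $Y$ has squared norm at most $1/(\lambda\nu_w)\le CL^4/t$.

Let $\bar Y$ be equal, on each zone $Q$, to the value of $Y$ at some point of $Q$. By Lemma 3 and $\nu(\Omega_w)\le L^2t$,

$$\int(h-\bar h)^2|Y'|^2\le CL^{-8}\cdot\frac{L^4}{t}\cdot L^2t\le\frac C{L^2},$$

$$\int h'^2|Y-\bar Y|^2\le\frac{Ct}{r_k^2}\cdot\frac{L^4}t\cdot L\cdot L^{-8}r_k^2\le\frac C{L^2}.$$

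Since $L$ is large, it follows that $n/4\le\int h^2|Y'|^2\le2n$. By (10), $\int h'^2|Y|^2\le4n$, and so $\int h'^2|\bar Y|^2\le9n$.

Summing the first identity in (9) over the components of $Y$ gives $|\int(h'Y)\cdot(hY')|\ge n/8$. Replacing $h'Y$ by $h'\bar Y$ and $hY'$ by $\bar hY'$ changes this integral by at most $C\sqrt n/L\le n/16$. As $\bar Y$ and $\bar h$ are constant on zones, the Cauchy–Schwarz inequality gives

$$\frac n{16}\le\Big|\int h'\bar h\;\bar Y\cdot Y'\Big|\le3\sqrt n\,\Big(\sum_Q\bar h(Q)^2\Big\|\int_QY'Y'^{\,\mathsf T}\Big\|_{\rm op}\Big)^{1/2}.$$

The vectors $B^{1/2}a_j$ are orthonormal, so the term for $Q$ in the last sum is at most $p_Q\|X_Q\|_{\rm op}$. Hence $\sum_Qp_Q\|X_Q\|_{\rm op}\ge n/48^2$. With (7), this proves (8).

*Step 4 (summing).* Combine (5), (6) and (8), and sum over the levels. Since $\Psi_1=0$ and every $\Psi_k\ge0$,

$$\sum_{w\in\mathcal C}\nu_wD_w\le C\log L\sum_{w\in\mathcal C}\nu_w .$$

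The ratios $\nu_w/t_w$ agree within a factor of 2, and the lemma follows. ■

#### 2.2.4 Proof of Proposition 2

By Lemma 4 there is $D$, with $1\le D\le C\log L$, such that the cells of $\mathcal C$ with $D_w\le D$ have weight at least $T_2/2$. Call this family $\mathcal C'$. We give its bumps signs that are correlated with the supplies, and omit a bump when the slope accumulated near it is too large. Stopping rules of this kind go back to Ajtai et al. (1984).

*Signs.* Write $v(K)=\sum_{i\in K}v_i$. Let $\mathcal F_k$ be the $\sigma$-field generated by the $v(K_w)$ with $w\in\mathcal C'$ of level at most $k$. By Lemma 3, a core is either contained in a given core of smaller level or disjoint from it.

Let $w\in\mathcal C'$ have level $k$. If no core in $\mathcal C'$ of smaller level contains $K_w$, put $\gamma_w=v(K_w)$. Otherwise, let $K_u$ be the last such core, and call $u$ the *parent* of $w$. Let $K_w^+$ be $K_u$ minus all cores in $\mathcal C'$ whose levels lie strictly between those of $u$ and $w$. Put

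$$\gamma_w=v(K_w)-\frac{m(K_w)}{m(K_w^+)}\,v(K_w^+).$$

Every core in $\mathcal C'$ of level less than $k$ contains $K_w^+$ or is disjoint from it. So in both cases $\gamma_w$ is independent of $\mathcal F_{k-1}$. It is also $\mathcal F_k$-measurable, and its variance is at most $m(K_w)$.

Let $V_w=\sum_iv_ib_w(i)$. The covariance of $\gamma_w$ and $V_w$ is nonnegative, since $b_w\le r_k$. It equals $r_km(K_w)$ if $w$ has no parent. Otherwise it is at least $r_km(K_w)(1-M_w/m(K_w^+))$.

Call $w$ *crowded* if it has a parent and $m(K_w^+)<2M_w$. Cells of one level with the same parent $u$ share the set $K_w^+$, and their cores are disjoint subsets of it. Since $m(K_w)\ge cM_w$, at most $C$ of them are crowded. Each has $M_w\le CM_u$, and so $t_w\le C(r_k/r_j)t_u$, where $j$ is the level of $u$. Summing over levels and parents, the crowded cells have weight at most $CL^{-7}T_2\le T_2/4$.

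*The function.* Define coefficients $\xi_w$ level by level. Put $\xi_w=0$ for $w\in\mathcal C\setminus\mathcal C'$. For $w\in\mathcal C'$ of level $k$, let $\xi$ be the vector of coefficients of smaller level. Call $w$ *active* if $|P_w\xi|^2\le2D$; this event belongs to $\mathcal F_{k-1}$. Put $\xi_w=\operatorname{sign}\gamma_w$ if $w$ is active, and $\xi_w=0$ otherwise. Let

$$f=\sum_w\xi_wb_w .$$

*The gain.* Coefficients of different levels are uncorrelated, have mean zero, and are bounded by 1. The ancestors of $w$ have distinct levels, so $\langle|P_w\xi|^2\rangle\le D$. Thus $w$ is active with probability at least $1/2$.

If $\gamma_w$ is not identically zero, write $V_w$ as a multiple of $\gamma_w$ plus an uncorrelated remainder. By joint normality, $\gamma_w$ is independent of the remainder and $\mathcal F_{k-1}$ together. Hence

$$\langle\xi_wV_w\rangle=\Pr(w\text{ active})\sqrt{2/\pi}\;\frac{\operatorname{cov}(\gamma_w,V_w)}{\langle\gamma_w^2\rangle^{1/2}} .$$

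This is always nonnegative. If $w$ is not crowded, it is at least $cr_k\sqrt{m(K_w)}\ge ct_w$. Therefore

$$\Big\langle\sum_iv_if(i)\Big\rangle\ge cT_2 . \tag{11}$$

*The slope.* At almost every point $x$, either $f'(x)=0$ or there is a last active cell $w$ whose ring contains $x$. If its level is $k$, then $f'(x)=\xi\cdot F_k'(x)+\xi_wb_w'(x)$. Since $w$ is active and has at most $L$ ancestors,

$$|f'(x)|\le\sqrt{2D}\,|F_k'(x)|+\sqrt L\,|(I-P_w)F_k'(x)|+|b_w'(x)| .$$

Write $k(w)$ for the level of $w$. Then $|f'|\le S$, where

$$S^2=6D\sum_{w\in\mathcal C}b_w'^2+3L\sum_{w\in\mathcal C'}\mathbf 1_{A_w}\,|(I-P_w)F_{k(w)}'|^2$$

is deterministic. The matrix $\Gamma_w$ has rank at most $L$, so

$$\int_{A_w}|(I-P_w)F_{k(w)}'|^2\le\eta^{-2}\operatorname{tr}\big((I-P_w)\Gamma_w\big)\le\eta^{-2}L\lambda\nu_w\le Ct_w/L .$$

Hence $\int S^2\le CT_2\log L$. By (4), $(T\int S^2)^{1/2}\le CT_2(\log L)^{3/2}$. Since $\log L=O(\log\log N)$, this and (11) prove Proposition 2. ■

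#### 2.2.5 Proof of Theorem 1

Replace the network by the complete graph on the terminals and the depot, with lengths $d_{ij}$. This leaves $d^*$ unchanged. By Proposition 1 it does not decrease $\Lambda$, because a fixed routing on the complete graph can be laid along shortest paths, and standard deviations are subadditive. It suffices to treat this graph.

*Normal supplies.* Choose optimal flows $J(v)$ measurably, and take the widths $\omega_e=\langle|J_e|\rangle$. Then $\sum_e\omega_e\ell_e=\langle d^*\rangle$. Delete the links of zero width. The rest form a connected graph, since every nonempty set of terminals almost surely has nonzero net supply. Treating the deleted links as limits of thin ones, (1) gives $\Lambda^2\le\langle d^*\rangle T$.

Apply Proposition 2 to this resistor network. The interval for link $e$ has length $\ell_e/\omega_e$. Flow conservation and the Cauchy–Schwarz inequality give

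$$\Big\langle\sum_iv_if(i)\Big\rangle\le\sum_e\omega_e\int_eS\le\sum_e\Big(\omega_e\ell_e\int_eS^2\Big)^{1/2}\le\Big(\langle d^*\rangle\int S^2\Big)^{1/2}.$$

Therefore $T\le C(\log\log N)^3\langle d^*\rangle$. It follows that $\Lambda\le\rho\langle d^*\rangle$, with $\rho=C(\log\log N)^{3/2}$.

*Other supplies.* Let $W_\pm$ be the average cost when the supplies are $\pm\sigma_i$ with independent fair signs. Split each normal supply into two parts, according to whether its absolute value exceeds $s\sigma_i$. By the contraction principle, the small parts cost at most $sW_\pm$ on average. The large parts have standard deviations at most $2e^{-s^2/8}\sigma_i$, so Proposition 1 applies to them. Thus

$$\Lambda/\rho\le sW_\pm+2e^{-s^2/8}\Lambda .$$

Taking $s^2=8\log(4\rho)$ gives $W_\pm\ge\Lambda/(2\rho s)\ge c\Lambda/(\log\log N)^2$.

For general supplies, symmetrization, Jensen's inequality and contraction give $\langle d^*\rangle\ge\kappa W_\pm/2$. See Ledoux and Talagrand (1991, Chapters 4 and 6) for these inequalities. ■

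## 3. APPLICATIONS: BALANCED PROBLEMS AND EMPIRICAL MEASURES

In this section and the next, links are intervals of their physical lengths $\ell_e$, and $B(i,r)$ is the closed ball of radius $r$ about terminal $i$. Two elementary facts are used.

First, the absolute flows at the boundary points of a ball add up to at least its absolute net supply, provided the ball does not contain a depot. Second, integrating over $r$ a sum over the boundary points of $B(i,r)$ gives an integral along the links, because the distance from $i$ has slope $\pm1$.

### 3.1 Balanced problems

Suppose there is no depot and the supplies are $v_i-\bar v$. Here $\bar v$ is the average of the $v_i$, which are either independent standard normal variables or independent fair signs. The normal case is, up to scale, the balanced model of Daganzo and Smilowitz (2004). Let $d_B^*$ be the optimum cost, and put

$$\Lambda_B=\inf_\omega\Big[\Big(\sum_e\omega_e\ell_e\Big)\frac1N\sum_{i,j}R_\omega(i,j)\Big]^{1/2}.$$

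**Corollary 1: (Balanced TLP).** For these supplies and every network,

$$c\Lambda_B/(\log\log N)^2\le\langle d_B^*\rangle\le2\Lambda_B . \quad ■$$

**Proof:** Let $d_j^*$ and $\Lambda_j$ refer to the supplies $v_i$ with terminal $j$ as depot. Averaging over $j$ gives $\min_j\Lambda_j\le\Lambda_B$. The triangle inequality for resistances gives $\Lambda_B\le\sqrt2\Lambda_j$ for all $j$.

The conditional mean of $v_i$ given $\bar v$ is $\bar v$. By Jensen's inequality, $\langle d_B^*\rangle\le2\langle d_j^*\rangle$, and the upper bound follows. Conversely,

$$\langle d_j^*\rangle\le\langle d_B^*\rangle+N^{-1/2}\sum_id_{ij}.$$

By Theorem 1, it remains to show that $\min_j\sum_id_{ij}\le C\sqrt N\langle d_B^*\rangle$.

Let $r_M(i)$ be the least radius for which $B(i,r)$ contains more than $M$ terminals, and let $G_M=\sum_ir_M(i)$. Two balls with more than $N/2$ terminals intersect, so $\min_j\sum_id_{ij}\le2G_{N/2}$. Choose $M$ among the numbers $16^{-k}N/2$, $k\ge0$, to maximize $G_M/\sqrt M$. Then $G_{M/16}\le G_M/4$.

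Consider the balls $B(i,r)$ with $r_{M/16}(i)\le r<r_M(i)/2$. Each contains more than $M/16$ terminals and at most $N/2$. By Khintchine's inequality, its mean absolute net supply is at least $c\sqrt M$.

A point is on the boundary of at most $M$ of these balls, because the largest of them, doubled in radius, contains all their centers. Integrating over radii and summing over centers gives

$$M\langle d_B^*\rangle\ge c\sqrt M\,(G_M/2-G_{M/16}).$$

Hence $\langle d_B^*\rangle\ge cG_M/\sqrt M\ge cG_{N/2}/\sqrt N$. ■

As an example, take an edge-transitive network with unit lengths in which every node is a terminal. Equal widths are optimal, by convexity and symmetry. Then

$$\Lambda_B/N=\sqrt{\bar H/N},$$

where $\bar H$ is the mean first-passage time of the simple random walk between two random nodes. On square lattices with periodic boundaries, this is of order $\sqrt N$, $\sqrt{\log N}$ and $1$ in one, two and any fixed higher dimension. These are the known orders of the cost per point.

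### 3.2 Empirical measures

Let $\mu$ be a probability measure with finite first moment on a separable metric space. Let $\mu_N$ be the empirical measure of independent samples $X_1,\dots,X_N$, and let $W_1$ be the 1-Wasserstein distance. Let $\Lambda_B(X)$ be the balanced formula for the complete graph on the sample.

**Corollary 2: (Wasserstein error).** For every such $\mu$ and every $N\ge16$,

$$\frac{c\,\langle\Lambda_B(X)\rangle}{N(\log\log N)^2}\le\langle W_1(\mu_N,\mu)\rangle\le\frac{8\,\langle\Lambda_B(X)\rangle}{N}. \quad ■$$

**Proof:** Take independent fair signs $v_i$, and let $f$ range over the 1-Lipschitz functions. By symmetrization, the mean of $\sup_f\sum_iv_i(f(X_i)-\int f\,d\mu)$ lies between $N\langle W_1\rangle/2$ and $2N\langle W_1\rangle$.

Replacing $\mu$ by $\mu_N$ turns this supremum into $d_B^*$, by duality. The change is at most $|\sum_iv_i|\,W_1$, whose mean is at most $\sqrt N\langle W_1\rangle$. Therefore $N\langle W_1\rangle/4\le\langle d_B^*\rangle\le3N\langle W_1\rangle$.

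Now apply Corollary 1 for each sample. Coincident points are handled by adding $\epsilon$ to all distances and letting $\epsilon\downarrow0$. ■

## 4. NETWORKS WITH ECONOMIES OF SCALE

Return to the depot problem, and let a flow cost $\sum_e\ell_e|J_e|^p$ with $0<p<1$. Denote the optimum by $d_p^*$. Let $V(i,r)$ be the total variance of the terminals in $B(i,r)$, and define

$$U_p=\sum_i\sigma_i^2\int_0^{d_{i0}}V(i,r)^{p/2-1}\,dr .$$

**Theorem 2: (Closed formula with economies of scale).** For every network with independent, zero-mean, normal supplies, and every $0<p<1$,

$$c\,p(1-p)\,U_p\le\langle d_p^*\rangle\le C\,U_p .$$

The upper bound is attained by a hierarchy of hubs fixed in advance. ■

The hierarchy is a multilevel version of the bilevel algorithm of Daganzo and Smilowitz (2004). Its design follows the aggregation scheme of Guha et al. (2001) and the greedy rule of Mettu and Plaxton (2003).

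**Proof:** *Lower bound.* For $r<d_{i0}$, sum $\min(|J|,V(i,2r)^{1/2})$ over the boundary of $B(i,r)$. The mean of this sum is at least $cV(i,r)^{1/2}$. Multiply by $\sigma_i^2V(i,2r)^{(p-3)/2}$, integrate over $r$, and sum over $i$. Writing $Z_i(x)=V(i,2d(i,x))$, we obtain

$$c\,U'\le\Big\langle\int\sum_i\sigma_i^2Z_i(x)^{(p-3)/2}\min\big(|J(x)|,Z_i(x)^{1/2}\big)\,dx\Big\rangle,$$

where

$$U'=\sum_i\sigma_i^2\int_0^{d_{i0}}V(i,r)^{1/2}V(i,2r)^{(p-3)/2}\,dr .$$

The terminals with $Z_i(x)\le z$ have total variance at most $z$. Indeed, they all lie in $B(i,2d(i,x))$, where $i$ is the one farthest from $x$. Since the summand decreases in $Z_i$, the inner sum is at most

$$\int_0^\infty z^{(p-3)/2}\min(|J|,\sqrt z)\,dz=\frac{2|J|^p}{p(1-p)} .$$

Thus $\langle d_p^*\rangle\ge cp(1-p)U'$. With $\alpha=(2-p)/(3-p)\ge1/2$, Hölder's inequality gives

$$U_p/2\le\sum_i\sigma_i^2\int_0^{d_{i0}}V(i,2r)^{p/2-1}dr\le U'^{\,\alpha}\,U_p^{1-\alpha}.$$

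Hence $U'\ge U_p/4$.

*Upper bound.* For $j\ge0$, let $M_j=100^j\min_i\sigma_i^2$ and

$$r_j(i)=\min\big(d_{i0},\ \inf\{r:V(i,r)\ge M_j\}\big).$$

This radius is 1-Lipschitz in $i$ and nondecreasing in $j$. Put $G_j=\sum_i\sigma_i^2r_j(i)$.

To choose the hubs of level $j$, start with the depot and scan the terminals by increasing $r_j$. Make $i$ a hub if there is none within distance $4r_j(i)$. All terminals are hubs at level 0, and eventually only the depot is.

For hubs $y\ne0$, the balls $B(y,r_j(y))$ are disjoint and have variance at least $M_j$. Every terminal $i$ in such a ball has $r_j(i)\ge r_j(y)/2$, since otherwise a hub would already have existed within $3r_j(y)$ of $y$. Hence $r_{j+1}(y)\le3r_{j+1}(i)$, and

$$M_j\sum_yr_{j+1}(y)\le3G_{j+1}.$$

At stage $j$, each hub $y\ne0$ sends its accumulated net supply to the nearest hub of level $j+1$. The distance is at most $4r_{j+1}(y)$. Let $H_j$ be the sum over terminals of $\sigma_i^2$ times the distance from $i$ to the hub holding its supply before stage $j$. Then $H_0=0$ and $H_{j+1}\le5H_j+4G_{j+1}$.

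A supply of variance $z$ has mean $p$-th absolute power at most $z^{p/2}\le M_j^{p/2-1}(M_j+z)$. So stage $j$ costs at most $4M_j^{p/2-1}(4G_{j+1}+H_j)$ on average. By subadditivity, the total cost is at most the sum of the stage costs.

The factors $M_j^{p/2-1}$ fall by a ratio between 10 and 100 at each level. With the recursion for $H_j$, the total is therefore at most $C\sum_jM_j^{p/2-1}G_j$. Finally,

$$\sum_jM_j^{p/2-1}G_j=\sum_i\sigma_i^2\int_0^{d_{i0}}\sum_{j:\,M_j>V(i,r)}M_j^{p/2-1}\,dr\le\tfrac{10}9\,U_p . \quad ■$$

On a $K$-dimensional grid with equal variances, $V(i,r)$ grows like $r^K$. Theorem 2 then shows that the cost per point is bounded exactly when $K(1-p/2)>1$. Thus the sufficient condition of Daganzo and Smilowitz (2004) for the "last mile" effect is also necessary for these costs.

## 5. EXTENSIONS AND CONCLUSIONS

With independent supplies, the average cost on an undirected network can be estimated from simple deterministic quantities. With linear costs these are effective resistances. With power-law economies of scale they are the variances contained in balls. In both cases a plan fixed in advance is within the stated factors of daily re-optimization.

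Theorem 1 fails for correlated normal supplies. To see this, let $x$ and $g$ be independent standard normal vectors in $\mathbb R^n$. Let $\pi(x)$ be the nearest point of a grid of mesh $n^{-1/2}$ in $[-n,n]^n$, with Euclidean distances. Give grid point $i$ the supply $v_i$ obtained by averaging $(g\cdot x)\mathbf 1_{\{\pi(x)=i\}}$ over $x$. These supplies are jointly normal and sum to zero.

We have $\langle|\pi(x)-x|^2\rangle\le C$. By the Gaussian Poincaré inequality, $f(\pi(x))$ has variance at most $C$ for every 1-Lipschitz $f$. Duality then gives $\langle d^*\rangle\le C\langle|g|\rangle\le C\sqrt n$. On the other hand, testing a fixed routing against the prices $g\cdot i$ gives

$$\sum_e\ell_es_e\ge\langle x\cdot\pi(x)\rangle\ge n-C\sqrt n .$$

The ratio is at least of order $(\log N/\log\log N)^{1/2}$.

Two questions remain open. We do not know whether the powers of $\log\log N$ in Theorem 1 can be replaced by a constant. Nor do the present methods cover directed networks, where opposite flows cannot be netted on a link.
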